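# A sharp computational threshold for causal ordering in linear non-Gaussian acyclic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear non-Gaussian acyclic model (LiNGAM) is a standard example of a causal model that is both identifiable and easy to fit. Given the exact distribution of $p$ variables, DirectLiNGAM orders them in $p$ steps. With a finite sample it can make early mistakes, and it has been unclear whether these can be repaired. In this paper, we show that in general they cannot be repaired efficiently. Finding an approximately correct ordering is NP-hard under randomized reductions, even if the model holds exactly, each variable has at most two parents, all connection strengths are $\pm1$ and all external influences are Laplace. So is orienting one edge whose direction is determined by $O(\log p)$ observations. We also locate the threshold. It is set by a scale-invariant variance ratio $\rho$: for $\rho\le p^\beta$ and $p^\alpha$ observations, the ordering problem is hard if $\alpha<\beta$ and solvable in polynomial time if $\alpha>\beta$. Finally, on arbitrary graphs, DirectLiNGAM with a modified independence measure does not accumulate errors, and its sample size has the optimal exponent in $\rho$.

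## 1 Introduction

Inferring causal relations from observational data raises two questions: whether the data determine the answer, and whether the answer can be computed. For general Bayesian networks, both are obstacles. Different graphs can describe the same distribution, and finding a small network that describes it is NP-hard [4, 5].

LiNGAM appears to remove both obstacles. In [2], it was shown to be identifiable and was estimated by independent component analysis (ICA) followed by a permutation step. In [1], a greedy method called DirectLiNGAM was proposed, which repeatedly finds an exogenous variable and regresses it out. Its guarantee holds for the exact distribution [1, 3]. For finite samples, the authors of [1] asked how sensitive the method is to early mistakes and how this could be alleviated. They also pointed out that widely differing scales cause trouble for the permutation step of [2].

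Subsequent studies gave finite-sample guarantees under eigenvalue bounds or separation margins [6–10]. These conditions are designed to exclude all mistakes, so they do not say what can be computed when some mistakes are unavoidable. Two results might suggest that conditioning is not a real obstacle. ICA can be solved efficiently after whitening [11], and equal-variance Gaussian models of bounded in-degree can be learned without condition number bounds [12].

In this paper, we show that LiNGAM behaves differently. Consider $n$ observations of $p$ variables with at most two parents each and Laplace external influences. Let $\rho$ be the variance ratio of Definition 2. Our results are as follows.

| Task | Computing time | Sample size |
|---|---|---|
| Recover the external influences (ICA) | polynomial | $O(\log p)$ suffices |
| Find an accurate ordering | unrestricted | $O(\log p)$ suffices |
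| Find an accurate ordering | polynomial | $O(\rho\log p)$ suffices |
| Find an accurate ordering | polynomial | $p^c\rho^{1-\nu}$ does not suffice for any $c,\nu>0$, unless NP = RP |

Thus, unless NP = RP, no efficient method can order every LiNGAM from polynomially many observations, although logarithmically many contain enough information. The hard part is the step from independent components to an acyclic model. To our knowledge, this is the first NP-hardness result for estimating a correctly specified LiNGAM with a fixed noise distribution.

The closest results in spirit are in [13] and [14]. In [13], a restricted eigenvalue condition was shown to be necessary for efficient sparse regression. As there, we give the estimator simulated data that are close in distribution to data from a valid model. In [14], invariant causal prediction was shown to be NP-hard. Our upper bounds use the eigenstructure of cumulant matrices [15], small adjustment sets [6] and tests against small supersets [12, 16].

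The rest of the paper has four parts. Section 2 reviews the model and defines accurate orderings. Section 3 proves the hardness theorem. Section 4 gives methods that reach the threshold and analyzes early mistakes. Section 5 concludes.

## 2 Background

### 2.1 The model

A LiNGAM is given by

$$\mathbf x=\mathbf B\mathbf x+\mathbf e,\tag{1}$$

where the graph of $\mathbf B=\{b_{ij}\}$ is acyclic. The external influences $e_k$ are independent and non-Gaussian, with zero means and variances $\sigma_k^2>0$. We call $s_k=e_k/\sigma_k$ the *sources*, and write $\mathrm{pa}(k)$ for the parents of $x_k$. Then

$$\mathbf s=\mathbf W\mathbf x,\qquad \mathbf W=\mathrm{diag}(\sigma_k)^{-1}(\mathbf I-\mathbf B).\tag{2}$$

Let $H$ be the space of linear combinations of the observed variables, with covariance as inner product. The sources form an orthonormal basis of $H$, and we write $u_k=\langle u,s_k\rangle$. For a set $S$ of variables, $H_S$ is their span and $\Pi_S$ is the orthogonal projection onto it. Thus $\mathrm{dist}(s_l,H_S)^2$ is the variance of $s_l$ left unexplained by regression on $S$.

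### 2.2 Accurate orderings

A finite sample cannot always determine an exact causal ordering, since edges may be very weak. We therefore ask for less.

**Definition 1 (accuracy)** *An ordering of the variables is $\varepsilon$-accurate if, for each of its initial segments $S$, at least $|S|$ sources lie within distance $\varepsilon$ of $H_S$.*

This is a weak requirement. Take any acyclic model whose residuals have absolute correlation at least $\sqrt{1-\varepsilon^2}$ with distinct true sources. Its causal orderings are $\varepsilon$-accurate. For $\varepsilon=0.4$, a correlation of $0.92$ is enough.

**Definition 2 (variance ratio)** *Let $\rho=\max_k\rho_k$, where*

$$\rho_k=1+\sum_i b_{ik}^2\,\frac{\sigma_k^2}{\sigma_i^2}=\sigma_k^2\,\big(\mathrm{cov}(\mathbf x)^{-1}\big)_{kk}.$$

The ratio $\rho$ is unchanged by rescaling the variables and is at most the condition number of $\mathrm{cov}(\mathbf x)$. For equal variances, it is the quantity $\tau(G)$ of [12].

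**Lemma 1** *If $k\notin S$, then for every $l$,*

$$\mathrm{dist}(s_l,H_S)\ge |W_{lk}|\Big/\Big(\sum_i W_{ik}^2\Big)^{1/2}.$$

*In particular, $\mathrm{dist}(s_k,H_S)\ge\rho^{-1/2}$.* □

**Proof** Let $x_k^*=\sum_iW_{ik}s_i$. Since $\mathbf x=\mathbf W^{-1}\mathbf s$, we have $\langle x_j,x_k^*\rangle=0$ for $j\ne k$. Hence $x_k^*\perp H_S$, and the distance is at least $|\langle s_l,x_k^*\rangle|/\|x_k^*\|$. For $l=k$, this equals $\rho_k^{-1/2}$. ∎

It follows that $s_l\in H_S$ exactly when $S$ contains $x_l$ and its parents. So the $0$-accurate orderings are precisely the causal orderings.

### 2.3 Two kinds of early mistakes

A greedy method can select a variable too early because its remaining parents have little influence on it. Section 4.3 shows that such mistakes need not accumulate.

A second kind of mistake occurs when a variable imitates an ancestor. Let $x_1=Ms_1$ and $x_2=x_1+s_2$ with $M$ large, so that $\rho=1+M^2$. With Laplace sources and $n\ll M^2$, either variable looks exogenous. Here the choice is harmless, since both orderings are $(1/M)$-accurate. In a larger graph, it can decide whether an accurate ordering can be completed. The next section exploits this.

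## 3 A computational limit

Let $\mathcal M(p,M)$ be the class of LiNGAMs on $p$ variables such that:

- each variable has at most two parents and five children;
- all nonzero $b_{ij}$ are $\pm1$;
- each $e_k$ is Laplace with standard deviation $1$ or $M$.

These models satisfy $\rho\le1+5M^2$.

We attach a family of distributions to a Boolean formula. Its members are nearly indistinguishable (Lemma 2). If the formula is satisfiable, one of them is a LiNGAM (Lemma 3), and every accurate ordering for it reveals a satisfying assignment (Lemma 4).

### 3.1 Encoding a formula

Let $\varphi$ be a formula in conjunctive normal form with Boolean variables $v=1,\dots,N$ and clauses $c=1,\dots,m$. Each clause consists of at most three distinct literals. We assume that the clause $v\vee\bar v$ is present for every $v$, which does not change the satisfying assignments.

A *selection* $\theta$ picks a literal $\theta(v)\in\{v,\bar v\}$ for each $v$ and a position $\theta(c)$ in each clause. It is *satisfying* if the literal picked in each clause is one of the $\theta(v)$. A satisfying selection exists exactly when $\varphi$ is satisfiable.

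Fix an integer $M\ge2$. We define a distribution $P_\theta$ by listing the rows of $\mathbf W$. These are linear forms in the observed variables, and they are declared to be independent Laplace sources of unit variance. Each form is called *small* or *large*, and only the large forms depend on $\theta$. Variables and forms are grouped into blocks, each with as many forms as variables.

**Choice blocks.** For each $v$, there are four variables $a_v,a_{\bar v},a'_v,a'_{\bar v}$. The small forms are

$$a_{\bar v}-a_v-L_{2m+v},\qquad a'_v-a_v,\qquad a'_{\bar v}-a_{\bar v}.\tag{3}$$

The large form is $f=a_{\theta(v)}/M$.

**Clause blocks.** Each clause $c$ has variables $q,r,q',r'$, and variables $w_i,y_i$ for each position $i$. The small forms are

$$q'-q,\qquad r'-r,\qquad r-w_i-z_i,\qquad w_i-y_i-q.\tag{4}$$

Here $z_i$ stands for $z_{\ell,k}$ if position $i$ holds the $k$-th occurrence of the literal $\ell$ in $\varphi$. The large forms are $f=y_{\theta(c)}/M$ and $g=(q-y_{\theta(c)})/M$.

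**Plain blocks.** Each plain block has one variable and one small form. The variable is the first term of the form:

$$\begin{aligned}
&z_{\ell,1}-(a'_\ell-a_\ell),\quad z_{\ell,k}-z_{\ell,k-1}\ \ (k\ge2) &&\text{for the occurrences of each literal }\ell,\\
&t_{2c-1}-(q'-q),\quad t_{2c}-(r'-r)&&\text{for each clause }c,\\
&L_i-L_{i-1}-t_i&&\text{for }1\le i\le 2m+N.
\end{aligned}\tag{5}$$

We set $L_0=0$, and $t_i=0$ for $i>2m$. Let $p_0$ be the number of variables so far. We add $p-p_0$ isolated variables, each a plain block whose form is the variable itself.

The variable $L_{2m+v}$ acts as a lock. An accurate ordering can take $a_v$ or $a_{\bar v}$ early, but cannot take both before the lock. It cannot reach the lock until it has passed through every clause.

The sources determine the variables, so $\mathbf W$ is invertible. Indeed, the differences in parentheses in Eq. (5) are themselves sources. Hence each plain variable is a sum of distinct small sources. The large forms give $a_{\theta(v)}$, $y_{\theta(c)}$ and $q$, and Eqs. (3) and (4) then give the remaining variables.

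Define the *large part* of a variable as its projection onto the span of the large sources. It is obtained by setting the small sources to zero:

| Variables | Large part |
|---|---|
| plain variables | $0$ |
| $a_\ell,\ a'_\ell,\ y_i$ | $Mf$ |
| $q,\ q'$ | $M(f+g)$ |
| $r,\ r',\ w_i$ | $M(2f+g)$ |

In each row, $f$ and $g$ are the large sources of the variable's own block.

### 3.2 Three lemmas

**Lemma 2** *For any selections $\theta$ and $\theta'$, we have $\mathrm{KL}(P_\theta\|P_{\theta'})\le p_0^2/M^2$.* □

**Proof** The small forms are the same for both selections. Corresponding large forms differ by $Z/M$, where $Z$ is zero, $\pm(a_{\bar v}-a_v)$ or $y_i-y_j$.

By Eq. (3), $a_{\bar v}-a_v$ is $L_{2m+v}$ plus a small source. By Eq. (4), $y_i-y_j$ is $z_j-z_i$ plus a signed sum of four small sources. In all cases $Z$ is a signed sum of at most $p_0$ distinct small sources, so $E Z^2\le p_0$.

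Use the forms of $\theta$ as coordinates. The small coordinates have the same law under both distributions. Given them, the large coordinates are independent Laplace variables, centered under $P_\theta$ and shifted by $Z/M$ under $P_{\theta'}$. The divergence between a unit-variance Laplace law and its shift by $t$ is

$$\sqrt2|t|+\exp(-\sqrt2|t|)-1\le t^2.$$

Summing over at most $p_0$ large coordinates proves the lemma. ∎

**Lemma 3** *If $\theta$ is satisfying, then $P_\theta$ belongs to $\mathcal M(p,M)$, and its sources are the listed forms up to sign.* □

**Proof** Call the literals $\theta(v)$ true. Generate the variables in the following order.

1. For each true literal $\ell$, generate $a_\ell=Mf$, then $a'_\ell,z_{\ell,1},z_{\ell,2},\dots$
2. For each clause, with $i=\theta(c)$, generate $y_i=Mf$ and $q=y_i+Mg$. Generate $w_i$ from $y_i,q$, and then $r$ from $w_i,z_i$. The variable $z_i$ is available because its literal is true. Then generate $q',r',t_{2c-1},t_{2c}$.
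3. Generate $L_1,\dots,L_{2m+N}$.
4. For each false literal $\ell$, generate $a_\ell$ from the first form in Eq. (3), then $a'_\ell,z_{\ell,1},z_{\ell,2},\dots$
5. For each clause and each $j\neq\theta(c)$, generate $w_j$ from $r,z_j$, and then $y_j$ from $w_j,q$. Finally, generate the isolated variables.

Each form is used once. It expresses a new variable as a signed sum of at most two earlier variables and an external influence. This influence is $\pm1$ times a small source or $M$ times a large source. No variable occurs in more than six forms, so none has more than five children. ∎

**Lemma 4** *Let $\theta$ be satisfying, and take any $0.4$-accurate ordering for $P_\theta$. Let $S^*$ be its initial segment ending at $L_{2m}$. Declare $v$ true if $a_v\in S^*$ and false otherwise. This assignment satisfies $\varphi$. Moreover, in the block of the clause $v\vee\bar v$, the variable $y_1$ precedes $q$ if and only if $v$ is declared true.* □

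**Proof** Let $S$ be any initial segment. Call a source *covered* if it lies within distance $0.4$ of $H_S$. For a block $G$, let $k_G$ be the dimension of the span of the large parts of the variables in $S\cap G$. We bound the number of covered sources of $G$.

*Large sources.* The projection of $H_S$ onto the span of the large sources of $G$ is the span of those large parts. A covered large source lies within $0.4$ of this span. In a clause block, both $f$ and $g$ are at distance at least $1/\sqrt5>0.4$ from the lines spanned by $f+g$ and by $2f+g$. Hence at most $k_G$ large sources of $G$ are covered. For a clause block with $k_G=1$, equality requires $S\cap G$ to consist of variables $y_i$.

*Small sources.* Each variable occurs in at most five small forms, with coefficient $\pm1$. It occurs in at most two large forms, with coefficient $\pm1/M$. Every column of $\mathbf W$ therefore has squared norm at most $6$. Since $1/\sqrt6>0.4$, Lemma 1 shows that all variables of a covered small form belong to $S$.

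Truncate each small form of $G$ by deleting its terms outside $G$. By the table in Section 3.1, the truncated forms are linear relations among the large parts of the variables of $G$. They are linearly independent. For plain and choice blocks this is immediate. In a clause block, each of $q',r',y_i$ occurs in just one form, and each $w_i$ occurs in just one of the remaining forms. The space of relations supported on $S\cap G$ has dimension $|S\cap G|-k_G$. Hence at most that many small sources of $G$ are covered.

*Equality.* Adding these bounds shows that at most $|S|$ sources are covered. By accuracy, all the bounds are equalities. In particular, the truncations of the covered small forms of $G$ span all relations supported on $S\cap G$. So, by linear independence, whenever a combination of truncated forms is supported on $S\cap G$, every form used in it is covered. All variables of those forms then belong to $S$.

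For every initial segment $S$, this gives the following rules.

(i) If a plain variable is in $S$, so are all variables of its form.

(ii) If $a_v,a_{\bar v}\in S$, then $L_{2m+v}\in S$.

(iii) If $y_i,q,r\in S$, then $z_i\in S$. This is because $r-q-y_i$ is the sum of the last two truncated forms in Eq. (4).

Equality for large sources, applied to the segment ending at the first variable of a clause block, gives one more rule.

(iv) The first variable of each clause block is some $y_i$.

*Decoding.* By (i), each plain variable comes after the other variables of its form. Thus $S^*$ contains every $q$ and every $r$, but no lock $L_{2m+v}$. By (ii), it never contains both $a_v$ and $a_{\bar v}$. So $a_\ell\in S^*$ implies that $\ell$ is declared true.

Suppose $y_i\in S^*$, and let $\ell$ be the literal at position $i$. By (iii), $z_i\in S^*$. By (i), $a_\ell\in S^*$, so $\ell$ is true. By (iv), every clause has such a $y_i$. Hence $\varphi$ is satisfied.

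Finally, consider the clause $v\vee\bar v$. If $v$ is true, then $y_2\notin S^*$, so $y_1$ is the first variable of the block. If $v$ is false, then $y_1\notin S^*$ while $q\in S^*$. ∎

### 3.3 The hardness theorem

Algorithms below are randomized and read their data in binary. We use the theorem of Valiant and Vazirani [17] in the following form: if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha<\beta$ be rational, $n=\lceil p^\alpha\rceil$ and $M=\lceil p^{\beta/2}\rceil$. Unless NP = RP, none of the following tasks can be solved in polynomial time from $n$ independent observations, with probability at least $2/3$, for all large $p$ and all models in $\mathcal M(p,M)$.*

*(a) Output a $0.4$-accurate ordering.*

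*(b) Orient the edge between two specified adjacent variables, under the promise that their correlation lies in $[0.70,0.71]$ and that all $0.4$-accurate orderings agree on their order.*

*(c) Output a LiNGAM with Laplace influences, and with any graph, strengths and scales, whose distribution is within total variation distance $c_0$ of the true one.* □

**Proof** Given $\varphi$, set $p=p_0^k$, where $k$ is a fixed positive integer with $k(\beta-\alpha)\ge3$. We may assume that $p_0$ is large. Choose an arbitrary selection $\theta_0$ and draw $n$ observations from $P_{\theta_0}$.

This takes polynomial time and requires no satisfying assignment. Each variable is a known nonzero integer combination of the sources and has a bounded density. So polynomially many bits of the data can be generated with negligible error in total variation.

Suppose that $\varphi$ has a satisfying selection $\theta$. By Lemma 3, $P_\theta\in\mathcal M(p,M)$. By Lemma 2 and Pinsker's inequality,

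$$\mathrm{TV}\big(P_{\theta_0}^{\otimes n},P_\theta^{\otimes n}\big)\le\Big(\frac{np_0^2}{2M^2}\Big)^{1/2}\le p_0^{-1/2}.$$

Hence, on the simulated data, the algorithm gives an answer that is correct for $P_\theta$ with probability at least $0.6$.

(a) Decode the ordering as in Lemma 4, and accept if the assignment satisfies $\varphi$. We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least $0.6$. Thus 3-SAT is in RP.

(b) Let $\varphi$ have exactly one satisfying assignment. Consider $y_1$ and $q$ in the block of $v\vee\bar v$. By the proof of Lemma 3, the model has the edge $y_1\to q$ if $v$ is true, and $q\to y_1$ if $v$ is false. By Lemma 4, all $0.4$-accurate orderings agree with this direction.

Further, $q=M(f+g)$ and $y_1=Mf+Z$, with $Z$ as in the proof of Lemma 2. Since $p_0/M^2\to0$, their correlation tends to $1/\sqrt2$. The promise therefore holds. A majority vote over $O(\log p)$ independent runs for each $v$ recovers the whole assignment with probability at least $2/3$. The theorem of [17] applies.

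(c) We show that, for small $c_0$, a causal ordering of the output model is $0.4$-accurate, so that (a) applies. Let $\hat s_j\in H$ be the linear forms that are the sources of the output model. Under the true model, each pair $(\hat s_i,\hat s_j)$ with $i\ne j$ is within total variation $c_0$ of two independent unit-variance Laplace variables.

Any linear combination $u$ of Laplace sources satisfies $Eu^4\le6\|u\|^4$ and $Eu^8\le C\|u\|^8$. The Paley–Zygmund inequality gives $P(u^2\ge\|u\|^2/2)\ge1/24$. For $c_0<1/48$, comparison with the Laplace tail therefore bounds $\|\hat s_j\|$, and hence $E\hat s_j^8$, by absolute constants. By the Cauchy–Schwarz inequality, moments of the pair up to order four differ between the two models by $O(\sqrt{c_0})$. The Laplace excess kurtosis is $3$, so

$$\|\hat s_j\|^2=1+O(\sqrt{c_0}),\qquad \sum_l\langle\hat s_j,s_l\rangle^4=1+O(\sqrt{c_0}),\qquad\langle\hat s_i,\hat s_j\rangle=O(\sqrt{c_0}).$$

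For small $c_0$, the $\hat s_j$ thus lie within $0.4$ of distinct true sources, up to sign. Each is a combination of $x_j$ and its predecessors in the output model, which proves accuracy. ∎

Task (b) is a basic causal question. The correlation of $y_1$ and $q$ is about $0.7$ in both cases. The total effect of $y_1$ on $q$ is $1$ in one case and $0$ in the other. Theorem 2(b) below shows that $O(\log p)$ observations determine which case holds.

A genericity assumption such as the correlation-faithfulness of [1] does not remove the hardness of (a). Lemma 4 holds for any tolerance below $1/\sqrt6$, and the reduction never computes $P_\theta$. We may therefore replace $P_\theta$ by a model with sufficiently slightly perturbed connection strengths.

## 4 Methods that reach the limit

In this section, the sources may have different and unknown distributions. Let $\kappa_k=Es_k^4-3$. We assume

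$$\gamma\le|\kappa_k|\le\Gamma,\qquad Es_k^8\le K,\tag{6}$$

where $0<\gamma\le1$. Constants $C$ and implied constants depend only on $\gamma,\Gamma,K$. We assume neither faithfulness nor a minimum connection strength.

### 4.1 An independence measure

For $u,v,w,z\in H$, the fourth-order cumulant is $\mathrm{cum}(u,v,w,z)=\sum_k\kappa_ku_kv_kw_kz_k$. Write $\kappa(u)=\mathrm{cum}(u,u,u,u)$. For a subspace $V$ and a unit vector $u\in V$, define

$$D(u,V)=\max\big\{|\mathrm{cum}(u,u,v,w)|:\ v,w\in V,\ \|v\|,\|w\|\le1,\ v\perp u\big\}.\tag{7}$$

In orthonormal coordinates, this is the largest singular value of a matrix. It is zero if $u$ is a source. The next lemma gives a converse.

**Lemma 5** *Let $l$ maximize $|\kappa_l|u_l^2$, and let $\lambda$ be the maximum. Let $\Delta=\mathrm{dist}(s_l,V)$, and let $h$ be the length of the projection of $s_l$ onto $V\cap u^\perp$. Then $u_l^2+h^2+\Delta^2=1$, $\lambda\ge\max\{|\kappa(u)|,\gamma/p\}$, and*

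$$D(u,V)\ge\lambda(h-\Delta),\tag{8}$$

$$D(u,V)\ge\lambda h(1-\Delta^2)-\Gamma\Delta(h^2+\Delta^2).\tag{9}$$

□

**Proof** The first claim is Pythagoras' theorem, and the second follows from $\sum_ku_k^2=1$. For the inequalities, we may assume $h>0$. Let $v$ be the normalized projection of $s_l$ onto $V\cap u^\perp$. Let $w=s_l-z$ be the projection of $s_l$ onto $V$. Then $v_l=h$, $\|z\|=\Delta$, $z_l=\Delta^2$, and

$$\mathrm{cum}(u,u,v,w)=\kappa_lu_l^2h-\sum_k\kappa_ku_k^2v_kz_k.$$

The sum is at most $\lambda\Delta$ in absolute value, which gives Eq. (8). Separating the term $k=l$ bounds it instead by $\lambda h\Delta^2+\Gamma(1-u_l^2)\Delta$, which gives Eq. (9). ∎

Let $u(j|J)$ be the standardized residual of $x_j$ regressed on a set $J$ not containing $j$. A *plug-in* estimate uses sample moments throughout, including in the regressions. Its error does not depend on conditioning.

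**Lemma 6** *Fix a set $I$ of $k$ variables and $0<\eta\le1$. From $n_0$ observations, with probability at least $1-Ck^4/(n_0\eta^2)$, the plug-in estimates of*

$$\kappa(u),\qquad|\langle u,u'\rangle|,\qquad D(u,H_I),\qquad D(u,H_I\cap H_J^\perp)$$

*have error at most $\eta$. This holds simultaneously for all residuals $u=u(j|J)$ and $u'=u(j'|J')$ formed within $I$.* □

**Proof** Fix an orthonormal basis of $H_I$. By Eq. (6) and the Marcinkiewicz–Zygmund inequality, its elements have bounded eighth moments. The sum of squared errors of all their second and fourth sample moments has expectation at most $Ck^4/n_0$. By Markov's inequality, it is at most $\xi^2$ with probability at least $1-Ck^4/(n_0\xi^2)$.

Take $\xi\le1/2$ and work on this event. On unit vectors, the sample inner product $\langle\cdot,\cdot\rangle_0$ has error at most $\xi$, and the sample cumulant has error $O(\xi)$.

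Let $\hat\Pi_J$ be the projection onto $H_J$ in the sample inner product. For $z\in H_I$, put $y=\hat\Pi_Jz-\Pi_Jz\in H_J$. Then

$$(1-\xi)\|y\|^2\le\langle y,y\rangle_0=\langle z-\Pi_Jz,y\rangle_0\le\xi\|z\|\,\|y\|.$$

So $\|\hat\Pi_J-\Pi_J\|\le2\xi$ on $H_I$ for every $J\subseteq I$.

For both choices of $V$, the projections onto $\mathrm{span}(u)$, $V$ and $V\cap u^\perp$ are sums and differences of the identity, $\Pi_J$ and $\Pi_{J\cup\{j\}}$. The true and sample unit balls of these spaces are therefore within Hausdorff distance $O(\xi)$. In particular, the sample residual is $\pm u+O(\xi)$. The cumulant is multilinear and bounded by $\Gamma$ on unit vectors, so all four errors are $O(\xi)$. Take $\xi$ to be a small multiple of $\eta$. ∎

### 4.2 Sparse graphs

**Theorem 2** *Assume Eq. (6), and that each variable has at most $d\ge1$ parents. Let $0<\varepsilon\le0.4$ and $n\ge Cd^5\varepsilon^{-2}\log(p/\delta)$. With probability at least $1-\delta$, the following hold.*

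*(a) In time $np^{O(d)}$, one finds $p$ pairs $(j,J)$ whose residuals $u(j|J)$ have absolute correlation at least $\sqrt{1-\varepsilon^2}$ with distinct sources.*

*(b) An exhaustive search finds an $\varepsilon$-accurate ordering.*

*(c) If $\varepsilon<\rho^{-1/2}$, a greedy search finds an $\varepsilon$-accurate ordering in time $np^{O(d)}$.* □

**Proof** Put $\eta=\gamma\varepsilon/8\le0.05$. Consider all residuals $u=u(j|J)$ with $|J|\le d$. We estimate their kurtoses, their pairwise absolute correlations, and $D(u,H_I)$ for all $I\supseteq J\cup\{j\}$ with $|I|\le2d+2$. These are $p^{O(d)}$ quantities.

Split the sample into $O(d\log(p/\delta))$ batches of size at least $Cd^4/\eta^2$. For each quantity, take the median of its plug-in estimates. By Lemma 6, a given batch estimates a given quantity within $\eta$ with probability at least $0.9$. By Hoeffding's inequality and a union bound, all medians are within $\eta$ with probability at least $1-\delta$. Assume this event.

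Call $u$ *admissible* if its estimated absolute kurtosis is at least $\gamma/2$ and all its estimated values of $D$ are at most $\eta$. Each source $s_k=u(k|\mathrm{pa}(k))$ is admissible.

Conversely, let $u$ be admissible, and take $l$ from Lemma 5. Apply Eq. (8) with $V=H_I$ and $I=J\cup\{j,l\}\cup\mathrm{pa}(l)$. Here $\Delta=0$, $\lambda\ge\gamma/4$ and $D\le2\eta$, so $1-u_l^2=h^2\le\varepsilon^2$. We say that $u$ *represents* $s_l$.

Call two admissible residuals *compatible* if their estimated absolute correlation is at most $1/2$. Two representatives of the same source have absolute correlation at least $1-2\varepsilon^2\ge0.68$, so they are not compatible. A representative of $s_l$ has absolute correlation at most $0.4$ with each other source, so it is compatible with that source.

(a) Greedily build a maximal family of pairwise compatible admissible residuals. They represent distinct sources. No source is missing, since it could otherwise be added.

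(b) Search for an ordering, with a set $J_j$ of at most $d$ predecessors for each $j$, such that the $u(j|J_j)$ are admissible and pairwise compatible. The true graph provides a solution. In any solution the residuals represent distinct sources, so the ordering is $\varepsilon$-accurate.

(c) Start with $S=\emptyset$. Append any $j\notin S$ that has an admissible residual $u(j|J)$, with $J\subseteq S$, compatible with those already chosen. Assume inductively that the residual chosen for each $i\in S$ represents $s_i$.

The first variable outside $S$ in a true causal ordering qualifies, so the search continues. Suppose that the chosen residual represents $s_l$. Compatibility gives $l\notin S$, and Lemma 1 gives $l\in J\cup\{j\}$. Hence $l=j$, which completes the induction. ∎

**Corollary 1** *Fix rational $\alpha,\beta>0$. Consider LiNGAMs with Laplace influences, at most two parents per variable and $\rho\le p^\beta$. Let $n=\lceil p^\alpha\rceil$. A $0.4$-accurate ordering can always be found with probability tending to one. This can be done in polynomial time if $\alpha>\beta$. It cannot if $\alpha<\beta$, unless NP = RP.* □

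**Proof** Use Theorem 2(b) with $\varepsilon=0.4$ and Theorem 2(c) with $\varepsilon=p^{-\beta/2}/3$, both with $\delta=1/p$. For the last claim, use Theorem 1 with $\beta$ replaced by a rational number strictly between $\alpha$ and $\beta$. ∎

Taking $\beta>c/\nu$ gives the last row of the table in Section 1.

### 4.3 DirectLiNGAM on arbitrary graphs

We now return to the ordering procedure of [1] and change only its independence measure. The resulting algorithm is scale-invariant and has no tuning parameters.

---

DirectLiNGAM with the measure $D$

1. Start with an empty list $S$.

2. Repeat $p$ times:

   (a) Regress each variable outside $S$ on the variables in $S$.

   (b) For each $j\notin S$, compute the plug-in estimate of $D\big(u(j|S),H_S^\perp\big)$ from these residuals.

   (c) Append to $S$ an index with the smallest estimate.

---

**Theorem 3** *Assume Eq. (6). Let $0<\varepsilon\le\gamma/(16\Gamma p)$ and $\varepsilon<\rho^{-1/2}$. Suppose that every estimate in Step 2(b) has error at most $\eta=\gamma\varepsilon/16$. Then, whenever $j$ is appended to $S$,*

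$$\mathrm{dist}(s_j,H_{S\cup\{j\}})\le\varepsilon.\tag{10}$$

*In particular, the output is $\varepsilon$-accurate, and any edge $x_k\to x_j$ that it reverses has $|b_{jk}|\sigma_k/\sigma_j\le\varepsilon\sqrt\rho$. The condition on the estimates holds with probability at least $1-\delta$ if $n\ge Cp^4/(\delta\varepsilon^2)$.* □

The bound in Eq. (10) is the same at every step, however many mistakes came before. The reason is that earlier mistakes affect the score of a correct candidate only to second order.

**Proof** The last claim is Lemma 6 with $I$ the set of all variables. The claim on reversed edges follows from Eq. (10) and Lemma 1. We prove Eq. (10) by induction.

Assume that $\mathrm{dist}(s_i,H_S)\le\varepsilon$ for all $i\in S$, and put $V=H_S^\perp$. Since $\Pi_S$ has trace $|S|$,

$$\sum_{l\notin S}\mathrm{dist}(s_l,V)^2=\sum_{l\notin S}\|\Pi_Ss_l\|^2=\sum_{i\in S}\mathrm{dist}(s_i,H_S)^2\le p\varepsilon^2.$$

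By the bound on $\varepsilon$, for every $l\notin S$ the distance $\Delta_l=\mathrm{dist}(s_l,V)$ satisfies

$$\Gamma\Delta_l^2\le\eta,\qquad\Delta_l\le\frac{\gamma}{16\Gamma}\le\frac1{16}.\tag{11}$$

(i) *Some candidate has a small score.* Let $k$ be the first variable outside $S$ in a true causal ordering. Its parents are in $S$, so $s_k\in H_{S\cup\{k\}}$ exactly, even if $S$ contains mistakes. For $u=u(k|S)$, we thus have $1-u_k^2=\Delta_k^2$, and $v_k=0$ for all $v\in V\cap u^\perp$. Only terms with index different from $k$ contribute to the cumulant in Eq. (7). Hence $D(u,V)\le\Gamma\Delta_k^2\le\eta$. The selected index $j$ therefore has true score at most $3\eta$.

(ii) *A small score implies Eq. (10).* Apply Lemma 5 to $u=u(j|S)$. For $i\in S$, we have $|u_i|\le\varepsilon$ because $u\perp H_S$. Then $|\kappa_i|u_i^2\le\Gamma\varepsilon^2<\gamma/p\le\lambda$. So the maximizing index $l$ is outside $S$, and Eq. (11) applies to $\Delta=\Delta_l$. By Eq. (8),

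$$h\le 3\eta p/\gamma+1/16\le1/8.$$

Hence $u_l^2\ge1/2$ and $\lambda\ge\gamma/2$. Eqs. (9) and (11) now give

$$3\eta\ge\tfrac38\gamma h-\tfrac1{16}\gamma h-\eta\ge\tfrac14\gamma h-\eta,$$

so $h\le16\eta/\gamma=\varepsilon$. Since $V\cap u^\perp=H_{S\cup\{j\}}^\perp$, we have $h=\mathrm{dist}(s_l,H_{S\cup\{j\}})$. As $\varepsilon<\rho^{-1/2}$, Lemma 1 forces $l\in S\cup\{j\}$. Therefore $l=j$, and Eq. (10) follows. ∎

### 4.4 Computational complexity

The algorithm evaluates $O(p^2)$ scores. Each needs $O(np^2)$ operations and one singular value computation of size at most $p$. By Theorem 3, $O(p^4\rho+p^6)$ observations give a $0.4$-accurate ordering of any graph with probability at least $2/3$. We have not optimized the powers of $p$. By Theorem 1, the exponent of $\rho$ cannot be lowered by any polynomial-time method, even at the cost of a higher power of $p$, unless NP = RP.

## 5 Conclusion

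We showed that, unless NP = RP, the tractability of LiNGAM for exact distributions does not extend uniformly to finite samples. Even with Laplace influences and two parents per variable, the data can determine a causal direction that no efficient method finds. For bounded in-degree, the threshold for efficient ordering lies at $n\approx\rho$, up to arbitrarily small powers of $p$. For arbitrary graphs, a direct method attains the optimal exponent of $\rho$ and does not accumulate its early mistakes.

The hardness result is a worst-case statement, and its models contain nearly collinear variables and cancelling paths. The positive results require nonzero kurtosis, and Theorem 3 concerns the measure $D$ rather than the pairwise statistic of [1]. The optimal joint dependence on $p$ and $\rho$ for dense graphs is left open.

## References

[1] S. Shimizu, A. Hyvärinen, Y. Kawahara and T. Washio. A direct method for estimating a causal ordering in a linear non-Gaussian acyclic model. *UAI*, 2009. arXiv:1408.2038.

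[2] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

[3] S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12, 2011.

[4] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

[5] A. Bhattacharyya, D. Choo, S. Gayen and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.

[6] Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107, 2020.

[7] R. Zhao, X. He and J. Wang. Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. arXiv:2111.00740.

[8] S. Oh, S. Han and G. Park. Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, 2025.

[9] S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050.

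[10] F. Laplante, C. Ambroise and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

[11] A. Auddy and M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

[12] C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

[13] Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[14] Y. Gu, C. Fang, Y. Xu, Z. Guo and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

[15] J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proceedings F*, 140, 1993.

[16] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

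[17] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
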